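# SHARP COVARIANCE BOUNDS FOR LAGRANGIAN STOCHASTIC APPROXIMATION WITH NONLINEAR MULTIPLIER RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Lagrangian form of the Kiefer–Wolfowitz method, with gains of order $n^{-\alpha}$, $\alpha<1$, has errors of order $n^{-\beta}$, $\beta=\alpha/3$. We determine how far these errors can be reduced by a multiplier rule $\lambda_{n+1}=\lambda_n+g_n(X_n)$. The $g_n$ are arbitrary measurable functions. They may be redesigned from the whole past once in every $Ln^\alpha\log n$ iterations, and $L=\infty$ covers rules fixed in advance. The problem is assumed smooth, and the noise independent with a regular density, such as the Gaussian.

Suppose that the method converges, with multiplier steps that are $o(n^{-\beta})$ in mean square along the path. Then every limit of the empirical distributions of the normalized errors has noise-weighted Fisher information at most $2(\operatorname{tr}H+s\beta/L)$. Here $H$ is the gain matrix times the Hessian of the Lagrangian, and $s$ is the number of active constraints. This inequality and two linear equations describe the least attainable sample covariances exactly. Affine rules designed from the problem data attain them if $L=\infty$, and approach them if $L<\infty$. Attainment is with probability one for quadratic programs, and local for general problems.

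## 1. Introduction.

The Lagrangian method of Kushner and Sanvicente [2] minimizes $f(x)$ subject to $q_i(x)\le0$, using noisy values of $f$. Each multiplier is changed by a small multiple of $q_i(X_n)$. In Part II of the report [1], Kushner showed that the normalized errors converge weakly to a stationary linear diffusion.

Part III of [1], by Kushner and Lakshmivarahan, studies the oscillations of this method. They found that a larger multiplier gain raised the frequency but hardly changed the damping. They tried other multiplier rules, including one driven by the sign of $q_i(X_n)$, and suspected that some such change would make the paths of $X_n$ more stable.

We find the limit of what such changes can do to the long-run sample covariance. For rules fixed in advance, the answer has two sides. With a scalar primal gain and noise covariance proportional to the Hessian, no rule has a smaller Hessian-weighted mean square error than the original linear one. In other problems the mean square error can be reduced by an arbitrarily large factor, but affine rules with a full matrix gain already attain every minimal covariance. We also find the exact further gain from occasionally redesigning the rule.

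**Earlier work.** Besides [1], the closest result in optimization is that of Simpson-Porco, Poolla, Monshizadeh and Dörfler [3]. They compute the steady-state variance of linear saddle-point dynamics and of particular regularized and augmented versions. We know of no earlier lower bound over nonlinear multiplier rules.

The underlying principle is known: contraction of volume must balance the entropy produced by noise. Bedrossian, Blumenthal and Punshon-Smith [4, Proposition 1.4] express it as an identity for the Fisher information of a stationary diffusion. For a smooth autonomous rule with a regular stationary diffusion model, their identity would give our inequality with $L=\infty$. Related balances occur in feedback cooling [5] and in nonlinear forms of Bode's integral [6], [7].

Our rules may be discontinuous and time dependent. They need not have a diffusion limit, the normalized errors need not be tight, and the joint law of $(X_n,\lambda_n)$ may be singular. The contributions here are a pathwise bound in this generality, the sharp term $s\beta/L$, and the matching construction.

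Several devices are borrowed. The lower bound uses Nash's Fourier argument [8] and a product of weights like those in integral fluctuation theorems [9]. Projected Lyapunov equations come from covariance control [10]. Equalizing damping by fast rotation appears in [11], [12], and our averaging uses perturbed test functions [13].

Section 2 formulates the problem, and Section 3 states the theorems. They are proved in Sections 4 to 6. Section 7 makes comparisons with the linear rule, and Section 8 lists the cases left open.

## 2. General Multiplier Rules. Formulation.

Let $(\theta,\bar\lambda)\in R^r\times R^s$ be a Kuhn–Tucker pair. As in [1, II, Section 9], only the active constraints $q=(q_1,\dots,q_s)'$ are retained. A prime denotes transpose. Let $Q(x)$ have the gradients of the $q_i$ as columns, and write $Q=Q(\theta)$. Fix a positive definite matrix $A$ and a number $C>0$, and put
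$$0<\alpha<1,\qquad \beta=2\gamma=\alpha/3,\qquad \Delta_n=n^{-\alpha},\qquad c_n=Cn^{-\gamma},\qquad t_n=\sum_{j<n}\Delta_j .$$
Let $\delta f(x,c_n)$ be the central difference approximation to the gradient $f_x(x)$. The algorithm is
$$X_{n+1}=X_n-\Delta_nA\,[\delta f(X_n,c_n)+\xi_n/2c_n+Q(X_n)\lambda_n],\tag{2.1}$$
$$\lambda_{n+1}=\lambda_n+g_n(X_n).\tag{2.2}$$
The pair $(X_n,\lambda_n)$ is adapted to a filtration $\{\mathcal B_n\}$. The noise $\xi_n$ is $\mathcal B_{n+1}$ measurable and independent of $\mathcal B_n$.

**The rules.** A rule $\{g_n\}$ has *spacing* $L\in(0,\infty]$ if there are deterministic integers $n_1<n_2<\cdots$ with
$$\liminf_k\,(t_{n_{k+1}}-t_{n_k})/\log n_k\ge L,$$
such that the random function $g_n(\cdot)$ is Borel $\otimes\,\mathcal B_{n_k}$ measurable for $n_k\le n<n_{k+1}$. Thus the whole past may be used at time $n_k$ to choose the functions for the next period. Every deterministic sequence of Borel functions has spacing $\infty$.

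**Assumptions.** Let $H$ be $A$ times the Hessian of $f+\bar\lambda'q$ at $\theta$.

**(A2.1)** Near $\theta$, $f$ is $C^3$ and $q$ is $C^2$. Also $f_x(\theta)+Q\bar\lambda=0$, $\operatorname{rank}Q=s\ge1$ and $\operatorname{tr}H>0$.

**(A2.2)** The $\xi_n$ are identically distributed, with mean zero and all moments finite. They have a bounded positive density $p$ which, for some $K$ and all small $v$, satisfies
$$\int \frac{p(z+v)^2}{p(z)}\,dz\le \exp K|v|^2 .$$

Nondegenerate centered Gaussian noise satisfies (A2.2).

Let $\Omega_0$ be the event that (2.1) and (2.2) hold for all large $n$, that $(X_n,\lambda_n)\to(\theta,\bar\lambda)$, and that
$$\frac1N\sum_{n\le N}n^{2\beta}|\lambda_{n+1}-\lambda_n|^2\to0.\tag{2.3}$$

**Remark.** Convergence is also a hypothesis of the rate theorem in [1]. The projections and step limits used there are permitted, since they eventually cease to act on a path converging to an interior point of their range. Condition (2.3) is mild. With multiplier gains of order $\Delta_n$, the linear and sign rules have steps $O(n^{-3\beta})$.

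**Normalization.** Define
$$U_n=n^\beta(X_n-\theta),\qquad \zeta_n=-A\xi_n/2C,\qquad \Sigma=\operatorname{Cov}\zeta_n>0,\qquad b=C^2A\,\big(f_{x_ix_ix_i}(\theta)/6\big)_{i\le r}.$$
Taylor's formula turns (2.1) into
$$U_{n+1}=(1+\tfrac1n)^\beta\Big[U_n-\Delta_n\big(HU_n+b+n^\beta AQ(\lambda_n-\bar\lambda)+\varepsilon_n\big)+\sqrt{\Delta_n}\,\zeta_n\Big].\tag{2.4}$$
Here $\varepsilon_n$ is $\mathcal B_n$ measurable and $|\varepsilon_n|\le\eta_n(1+|U_n|)$, where $\eta_n\to0$ as $(X_n,\lambda_n,1/n)\to(\theta,\bar\lambda,0)$. If $f$ is quadratic and $q$ is affine, then $\varepsilon_n=0$.

## 3. Theorem Statements.

Put
$$h_L=\operatorname{tr}H+s\beta/L .$$
For a vector field $\varphi$ on $R^r$ with Jacobian $\varphi_u$, define
$$\Phi_\varphi=\operatorname{tr}(\Sigma\varphi_u)-\tfrac12\varphi'\Sigma\varphi .$$
The noise-weighted Fisher information of a measure $\mu$ is $2\sup_\varphi\int\Phi_\varphi\,d\mu$, the supremum being over smooth fields of compact support. For a smooth positive density $\varrho$, it equals $\int\varrho_u'\Sigma\varrho_u/\varrho$.

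**Theorem 3.1.** *Assume (A2.1) and (A2.2), and let the rule have spacing $L$. Then, w.p.1 on $\Omega_0$, every smooth $\varphi$ of compact support satisfies*
$$\limsup_N\frac1N\sum_{n\le N}\Phi_\varphi(U_n)\le h_L.\tag{3.1}$$

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $AQ$. Let $\mathcal K(h)$ be the set of pairs $(\bar u,V)$, with $V$ positive definite, such that
$$\Pi(H\bar u+b)=0,\qquad \Pi(HV+VH'-\Sigma)\Pi=0,\tag{3.2}$$
$$\operatorname{tr}(\Sigma V^{-1})=2h.\tag{3.3}$$
Write $\bar u_N$ and $V_N$ for the sample mean and covariance of $U_1,\dots,U_N$. Matrix inequalities are in the sense of quadratic forms.

**Theorem 3.2.** *Under the conditions of Theorem 3.1, the following holds w.p.1 on $\Omega_0$. For each finite limit point $(\bar u,\hat V)$ of $\{(\bar u_N,V_N)\}$, there is a $V\le\hat V$ with $(\bar u,V)\in\mathcal K(h_L)$.*

**Theorem 3.3.** *Assume (A2.1) and (A2.2). Let $h=\operatorname{tr}H$ or $\operatorname{tr}H<h<h_L$, and let $(\bar u,V)\in\mathcal K(h)$. There is a rule with spacing $L$, depending on the problem data and with every $g_n$ affine, for which (2.1), (2.2) has the following properties.*

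*(a) W.p.1 on the event $(X_n,\lambda_n)\to(\theta,\bar\lambda)$, condition (2.3) holds and $(\bar u_N,V_N)\to(\bar u,V)$.*

*(b) If $f$ is quadratic and $q$ is affine, that event has probability one from every initial state. In general, if the recursion starts from $(\theta,\bar\lambda)$ at index $m$, the probability tends to one as $m\to\infty$.*

*If $L<\infty$, every point of $\mathcal K(h_L)$ is a limit of points of $\mathcal K(h)$, as $h\uparrow h_L$.*

**Corollary 3.4.** *Under the conditions of Theorem 3.1, the following hold w.p.1 on $\Omega_0$.*

*(a) For each positive definite $W$,*
$$\liminf_N\frac1N\sum_{n\le N}U_n'WU_n\ \ge\ \frac{[\operatorname{tr}(W^{1/2}\Sigma W^{1/2})^{1/2}]^2}{2h_L}.\tag{3.4}$$
*If $s=r$, the constant is the best possible.*

*(b) For each vector $v\ne0$, interval $I$ and $R<\infty$, the set $\{n:v'U_n\in I,\ |U_n|\le R\}$ has upper density at most $|I|\,(h_L/2v'\Sigma v)^{1/2}$.*

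**Remark.** By (b), on $\Omega_0$ no rule with positive spacing makes $X_n-\theta=o(n^{-\beta})$ along a positive fraction of the iterations.

The theorems can be understood as follows. Step (2.2) is a shear, so it preserves volume whatever $g_n$ is. Only (2.1) contracts volume, and it does so at rate $\operatorname{tr}H$. In addition, each multiplier can spread from the scale $n^{-\beta}$ almost to the scale $1$. This absorbs up to $\beta\log n$ units of entropy, which can be discarded when the rule is redesigned.

Below, $K$ and $c$ denote positive constants whose values may change. We often use the martingale strong law: if martingale differences $d_n$ have conditional variances $v_n$, then $N^{-1}\sum_{n\le N}d_n\to0$ w.p.1 on $\{\sum v_n/n^2<\infty\}$.

## 4. Proof of Theorem 3.1.

Fix $\varphi$, $\eta>0$ and $L_0\in(0,L)$. Write $\Phi=\Phi_\varphi$ and $h=\operatorname{tr}H+\eta$.

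**1°. Localization.** For large $n$ there are maps $F_n(x,\lambda)$, of class $C^1$ in $x$, which equal $A[\delta f(x,c_n)+Q(x)\lambda]$ on a fixed neighborhood of $(\theta,\bar\lambda)$ and satisfy everywhere
$$\|\partial_xF_n-H\|\le\eta/2r,\qquad |F_n|\le K(1+|x-\theta|),\qquad |F_n(x,\lambda)-F_n(x,\tilde\lambda)|\le K|\lambda-\tilde\lambda|.\tag{4.1}$$
To get them, keep the quadratic Taylor polynomials of $f$ and $\bar\lambda'q$, and cut off the remainders smoothly at a small radius. The Hessians are then uniformly close to their values at $\theta$. In the remaining term $Q(x)(\lambda-\bar\lambda)$, use a fixed compactly supported $C^1$ extension of $Q(\cdot)$, and project $\lambda-\bar\lambda$ onto a small ball.

By (4.1), for large $n$ and each $\lambda$, the map $x\mapsto x-\Delta_nF_n(x,\lambda)$ is a diffeomorphism of $R^r$ with Jacobian determinant at least $e^{-h\Delta_n}$.

Cut each sufficiently late period $[n_k,n_{k+1})$ into *blocks* $[m,M)$ with
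$$L_0\log m\le T\equiv t_M-t_m\le3L_0\log m .$$
This can be done by removing blocks of minimal length and joining the remainder to the last one. Then $M-m=O(m^\alpha\log m)$, so $M/m\to1$.

Fix a block and condition on $\mathcal B_m$. The initial state and all the functions $g_n$ of the block are now fixed. Replace $g_n(x)$ by zero wherever $|g_n(x)|>1$. Use the coordinates $u=m^\beta(x-\theta)$ and $\ell=m^\beta(\lambda-\bar\lambda)$, and let $\hat F_n,\hat g_n$ denote $m^\beta F_n,m^\beta g_n$ in these coordinates. With $\sigma_n=(m/n)^\beta\sqrt{\Delta_n}$, the localized algorithm is
$$\ell_{n+1}=\ell_n+\hat g_n(u_n),\qquad u_{n+1}=u_n-\Delta_n\hat F_n(u_n,\ell_n^*)+\sigma_n\zeta_n,\tag{4.2}$$
where $\ell_n^*=\ell_n$.

For $\rho\in(0,1)$, let $G$ be the event that the following three inequalities hold, with sums and maximum taken over the block:
$$\sum\Delta_n\Phi(u_n)\ge(h+5\eta)T+s\beta\log m,\qquad \max|\ell_n|\le m^\beta,\qquad \sum\Delta_n|\hat g_n(u_n)|^2\le\rho^2T.\tag{4.3}$$
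We will show that, for a suitable $\rho$ and all large $m$, the probability of $G$ is at most $m^{-c}$. All estimates will be uniform in the initial state and in the $g_n$. Constants depending on $\rho$ are written $K_\rho$.

**2°. Two changes of measure.** Let $\chi$ be uniform on the ball of radius $\rho$ in $R^s$, independent of the noise. Let $P_0,P_1,P_2$ be the laws of $(\chi,u_{m+1},\dots,u_M)$ obtained from (4.2) with
$$\ell_n^*=\ell_n,\qquad \ell_n^*=\ell_{n+1},\qquad \ell_n^*=\ell_{n+1}+\chi,$$
respectively. Under all three laws, $\ell_n$ is the same function of the path.

A predictable change $e_n$ in $\ell_n^*$ is equivalent to a shift of $\zeta_n$ by at most $K\sqrt{\Delta_n}|e_n|$. Here $|e_n|\le m^\beta+1$, so the shifts are uniformly small. By (A2.2), the squared likelihood ratio of any two of the laws, multiplied by $\exp(-K\sum\Delta_n|e_n|^2)$, is a supermartingale under the law in the denominator. The last inequality in (4.3) and Schwarz's inequality give
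$$P_0(G)\le e^{K\rho^2T}P_2(G)^{1/2}.\tag{4.4}$$
Let $m_1$ be the first index with $t_{m_1}-t_m\ge1$. For the laws restricted to indices up to $m_1$, the same argument gives
$$E_1(dP_2/dP_1)^2\le K.\tag{4.5}$$

Under $P_2$, $z_n=(u_n,\ell_n+\chi)$ is a Markov chain. Each step consists of a shear of the second coordinate, the drift map in the first, and the addition of noise. Let $\Psi_n$ be the composition of the first two operations. A measurable shear is a bijection preserving Lebesgue measure. Hence, for Borel $a\ge0$,
$$\int a(\Psi_nz)\,dz\le e^{h\Delta_n}\int a(z)\,dz.\tag{4.6}$$

**3°. A density bound at time $m_1$.** For $m<n\le m_1$, let $p_n$ be the $P_2$ density of $z_n$, let $\pi_n$ be its second marginal, and put $y_n=\int p_n^2$. The densities of $\chi$ and of the noise are bounded, so $y_{m+1}\le K_\rho m^r$.

Under $P_1$, $\chi$ is independent of $\ell_n$, so $\ell_n+\chi$ has a density $\pi_n^1\le K_\rho$. By Jensen's inequality and (4.5),
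$$\int\pi_n^2\le K_\rho\int\pi_n^2/\pi_n^1\le K_\rho.\tag{4.7}$$

For $m<n<m_1$, let $\tilde p$ be the density of $\Psi_nz_n$. The Jacobian bound gives $\int\tilde p^2\le e^{h\Delta_n}y_n$. The Fourier transform of $\tilde p(\cdot,\ell)$ is bounded in modulus by $\pi_{n+1}(\ell)$. Since $\zeta_n$ has a density and $\Sigma>0$,
$$|Ee^{ik'\zeta_n}|^2\le1-c\min(1,|k|^2).$$
Apply Plancherel's formula in $u$, and split the frequencies at $|k|=R=\log m$. With (4.7), this yields
$$y_{n+1}\le(1-c\sigma_n^2R^2)e^{h\Delta_n}y_n+K_\rho\sigma_n^2R^{r+2}.$$
Iterating, $y_{m_1}\le K_\rho(m^re^{-cR^2}+R^r)\le K_\rho R^r$ for large $m$. Therefore
$$P_2\{p_{m_1}(z_{m_1})>e^{\eta T}\}\le K_\rho(\log m)^re^{-\eta T}.\tag{4.8}$$

**4°. A product of weights.** Continue under $P_2$. Take a bounded Borel map $\psi:R^r\to R^r$ with $E\psi(\zeta_n)=0$, and define
$$w_n=1+\sigma_n\psi(\zeta_n)'\varphi(u_{n+1}).$$
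This is positive for large $m$. Apply (4.6) for each fixed value of $\zeta_n$, and then average over $\zeta_n$. For Borel $a\ge0$ we get
$$\int E[w_na(z_{n+1})\mid z_n=z]\,dz\le e^{h\Delta_n}\int E[1+\sigma_n\psi(\zeta_n)'\varphi(u)]\,a(u,\ell)\,du\,d\ell=e^{h\Delta_n}\int a .$$
Let $\mathcal D=\operatorname{supp}\varphi\times\{|\ell|\le m^\beta+1\}$. By induction, for $m_1\le n\le M$,
$$\int E\Big[I_{\mathcal D}(z_n)\prod_{j=m_1}^{n-1}w_j\ \Big|\ z_{m_1}=z\Big]dz\le Ke^{hT}m^{s\beta}.\tag{4.9}$$

Put $\tilde u_n=u_{n+1}-\sigma_n\zeta_n$, which is determined by the past. Taylor's formula gives, with the expectation on the right taken over $\zeta_n$ only,
$$E[\log w_n\mid\text{past}]=\sigma_n^2E\big[\psi(\zeta_n)'\varphi_u(\tilde u_n)\zeta_n-\tfrac12(\psi(\zeta_n)'\varphi(\tilde u_n))^2\big]+O(\sigma_n^3).$$
By (4.1), $|\tilde u_n-u_n|\le K\Delta_n(m^\beta+|u_n|)$. This tends to zero uniformly when either point lies in $\operatorname{supp}\varphi$. Choose $\psi(\zeta_n)$ to be a centered truncation of $\zeta_n$, sufficiently close to it in mean square. Then, for large $m$,
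$$E[\log w_n\mid\text{past}]\ge\Delta_n(\Phi(u_n)-\eta/2),\qquad |\log w_n|\le K\sqrt{\Delta_n}.$$
Set $S_n=\sum_{j=m_1}^{n-1}\Delta_j\Phi(u_j)$. By the maximal form of Azuma's inequality, outside an event of probability at most $e^{-cT}$,
$$\prod_{j=m_1}^{n-1}w_j\ge\exp(S_n-\eta T),\qquad m_1\le n\le M.\tag{4.10}$$

**5°. The probability of $G$.** Put $S^*=(h+4\eta)T+s\beta\log m$. Let $G_0$ be the event that (4.10) holds and $p_{m_1}(z_{m_1})\le e^{\eta T}$. By (4.9), for each $n$,
$$P_2\{G_0,\ S_n\ge S^*,\ z_n\in\mathcal D\}\le e^{2\eta T-S^*}Ke^{hT}m^{s\beta}=Ke^{-2\eta T}.\tag{4.11}$$

On $G$, we have $S_{m_1}=0$ and, for large $m$, $S_M\ge S^*+2$. The increments of $S_n$ are at most $K\Delta_n\le1$, and vanish unless $u_n\in\operatorname{supp}\varphi$. Considering the indices after the last one with $S_n<S^*$, we find that on $G$
$$\sum_{n=m_1}^{M-1}\Delta_nI\{S_n\ge S^*,\ z_n\in\mathcal D\}\ge1/K .$$
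Markov's inequality and (4.11) give $P_2(G\cap G_0)\le KTe^{-2\eta T}$.

Together with (4.8) and (4.10), this shows that $P_2(G)\le e^{-cT}$ for large $m$, where $c$ does not depend on $\rho$. Now choose $\rho$ small in (4.4). We obtain $P_0(G)\le m^{-c}$.

**6°. Summing over the blocks.** In each block, run the localized algorithm from the actual state with the actual noise. Its event $G$ is $\mathcal B_M$ measurable, and $P(G\mid\mathcal B_m)\le m^{-c}$. Also
$$\sum_{\text{blocks}}(M-m)^2/M^2\le K\sum_nn^{\alpha-2}\log n<\infty .$$
By the strong law, the blocks in which $G$ occurs cover a set of integers of density zero, w.p.1.

On $\Omega_0$, the localized and actual algorithms agree in all late blocks, and the second inequality of (4.3) holds in them. By (2.3), the blocks violating the third inequality cover a set of density zero. In all the remaining late blocks, the first inequality must fail. Since $M/m\to1$, the ordinary average of $\Phi(U_n)$ over such a block is at most
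$$h+5\eta+s\beta/L_0+o(1).$$
As $\Phi$ is bounded, (3.1) follows on letting $\eta\downarrow0$ and $L_0\uparrow L$ along sequences. A countable $C^1$ dense family of fields gives one null set for all $\varphi$. Q.E.D.

## 5. Proof of Theorem 3.2 and Corollary 3.4.

**1°. The trace inequality.** Let $\mu$ be a vague limit of a subsequence of the empirical distributions of $\{U_n\}$. By Theorem 3.1,
$$\int\Phi_\varphi\,d\mu\le h_L.\tag{5.1}$$
By cutting off and using dominated convergence, (5.1) extends to smooth $\varphi\in L^2(\mu)$ with bounded Jacobian.

Suppose now that $(\bar u_N,V_N)\to(\bar u,\hat V)$ along the subsequence. Then $\mu$ is a probability measure with mean $\bar u$ and covariance $V_\mu\le\hat V$. If $V_\mu v=0$ for some $v\neq0$, the field $\varphi=\tau vv'(u-\bar u)$ contradicts (5.1) for large $\tau$. Hence $V_\mu>0$. Taking $\varphi=V_\mu^{-1}(u-\bar u)$ gives
$$\operatorname{tr}(\Sigma V_\mu^{-1})\le2h_L.\tag{5.2}$$

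**2°. The linear equations.** Let $a(u)=a_0(\Pi u)$, with $a_0$ smooth and of compact support. Since $\Pi AQ=0$, the multiplier drops out of the projection of (2.4). Thus, on $\Omega_0$,
$$\frac{a(U_{n+1})-a(U_n)}{\Delta_n}=-(HU_n+b)'a_u+\Delta_n^{-1/2}\zeta_n'a_u+\tfrac12\zeta_n'a_{uu}\zeta_n+o(1)(1+|U_n|^2+|\zeta_n|^3),$$
with the derivatives evaluated at $U_n$.

Average over $n\le N$. The left side is $O(N^{\alpha-1})$, by summation by parts. The centered noise terms vanish by the strong law, since $\sum n^{\alpha-2}<\infty$. Along our subsequence the second moments are bounded, so the remainder vanishes and terms of linear growth pass to the limit. Therefore
$$\int\big[-(Hu+b)'a_u+\tfrac12\operatorname{tr}(\Sigma a_{uu})\big]\,d\mu=0 .$$
Apply this to a countable family of cutoffs of the linear and quadratic monomials, and remove the cutoffs. The result is (3.2) for $(\bar u,V_\mu)$.

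**3°. Passage to equality.** Let $(\bar u,V)$ satisfy (3.2), with $V>0$. Let $\Pi_1$ be the orthogonal projection onto the range of $V^{-1/2}AQ$, and put
$$V(\tau)=V^{1/2}(I-\tau\Pi_1)V^{1/2},\qquad\tau<1 .$$
Since $V(\tau)\Pi=V\Pi$, the pair $(\bar u,V(\tau))$ also satisfies (3.2). The function $\operatorname{tr}(\Sigma V(\tau)^{-1})$ is continuous and strictly increasing, and tends to infinity as $\tau\uparrow1$. Starting from $V_\mu$ and using (5.2), some $\tau\ge0$ gives (3.3) with $h=h_L$. This proves Theorem 3.2. Small negative $\tau$ give the last assertion of Theorem 3.3.

**4°. The corollary.** Schwarz's inequality for the sum of the singular values of $(W^{1/2}V^{1/2})(V^{-1/2}\Sigma^{1/2})$ gives
$$[\operatorname{tr}(W^{1/2}\Sigma W^{1/2})^{1/2}]^2\le\operatorname{tr}(WV)\operatorname{tr}(\Sigma V^{-1}).$$
If the left side of (3.4) is finite, apply Theorem 3.2 along a subsequence realizing it. This proves (3.4).

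Equality holds above when $V$ is a multiple of $W^{-1/2}(W^{1/2}\Sigma W^{1/2})^{1/2}W^{-1/2}$. If $s=r$, then $\Pi=0$ and (3.2) is vacuous. Sharpness then follows from Theorem 3.3 with $\bar u=0$.

For (b), take $I$ closed and let $\mu$ be any vague limit. Use $\varphi(u)=\tau v\,a(v'u)$ in (5.1), where $a$ is smooth and nondecreasing, has bounded slope which is at least $1$ on $I$, and satisfies $|a|\le|I|/2+\epsilon$. Letting $\epsilon\downarrow0$,
$$v'\Sigma v\,\big[\tau\mu\{v'u\in I\}-\tau^2|I|^2/8\big]\le h_L .$$
Optimizing over $\tau$ gives the stated bound for $\mu\{v'u\in I\}$. It passes to the upper density because $\{v'u\in I,\ |u|\le R\}$ is compact. Q.E.D.

## 6. Proof of Theorem 3.3.

**1°. Coordinates.** Put $\kappa=(h-\operatorname{tr}H)/s$. Choose a matrix $\Xi$ such that
$$\Xi V\Xi'=I,\qquad \Xi AQ=\begin{pmatrix}\Gamma\\0\end{pmatrix},$$
with $\Gamma$ invertible of order $s$. Write $\tilde H=\Xi H\Xi^{-1}$ and $\tilde\Sigma=\Xi\Sigma\Xi'$. The subscript $22$ denotes the last $r-s$ rows and columns.

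By (3.2), $\Xi(H\bar u+b)=(d,0)$ for some $d\in R^s$, and $\tilde\Sigma-\tilde H-\tilde H'$ has zero $22$ block. By (3.3), its trace is $2s\kappa$. Every symmetric matrix is orthogonally similar to one with constant diagonal. So, after rotating the first $s$ coordinates, we have
$$2(\tilde H_{jj}+\kappa)=\tilde\Sigma_{jj}>0\quad(j\le s),\qquad \tilde H_{22}+\tilde H_{22}'=\tilde\Sigma_{22}>0.\tag{6.1}$$

**2°. The rule.** If $\kappa=0$, put $\delta=\beta/4$ and $\omega_n=n^\delta$.

If $\kappa>0$, choose $\delta>0$ with $2\delta+\kappa L<\beta$. Let $n_1=2$, and let $n_{k+1}$ be the first $n$ with $t_n-t_{n_k}\ge L\log n_k$. Put $\omega_1=\omega_2=1$ and
$$\omega_n=n^\delta\exp\kappa(t_n-t_{n_k}),\qquad n_k<n\le n_{k+1}.$$
At each step $n=n_k$, *reset* the multiplier by taking $g_n\equiv\bar\lambda-\lambda_{n_k}$.

In both cases $n^\delta\le\omega_n\le Kn^{\beta-\delta}$ for $n>2$. At every step other than a reset, use
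$$g_n(x)=n^{-\beta}\Delta_n\omega_n^2\,\Gamma^{-1}(j^2y^j)_{j\le s},\qquad y=\Xi\big(n^\beta(x-\theta)-\bar u\big).\tag{6.2}$$
This rule is affine and has spacing $L$.

Define $Z_n=(Y_n,\Lambda_n)\in R^{r+s}$ by
$$Y_n=\Xi(U_n-\bar u),\qquad \Lambda_n^j=\frac{[n^\beta\Gamma(\lambda_n-\bar\lambda)+d]^j}{j\omega_n}.$$
Then
$$|X_n-\theta|+|\lambda_n-\bar\lambda|\le Kn^{-\delta}(1+|Z_n|).\tag{6.3}$$
Let $J$ be the skew matrix which maps $(Y^j,\Lambda^j)$ to $(-j\Lambda^j,jY^j)$ for $j\le s$ and annihilates the other coordinates. Let $D=\operatorname{diag}(\tilde H,\kappa I_s)$. By (2.4), at an ordinary step,
$$Z_{n+1}=Z_n+\Delta_n(\omega_nJ-D)Z_n+\Delta_n\varepsilon_n+(1+\tfrac1n)^\beta\sqrt{\Delta_n}\,(\Xi\zeta_n,0).\tag{6.4}$$
The new $\varepsilon_n$ is $\mathcal B_n$ measurable and bounded by $\eta_n(1+|Z_n|)$, where again $\eta_n\to0$ as $(X_n,\lambda_n,1/n)\to(\theta,\bar\lambda,0)$. For a quadratic program, $\eta_n\to0$ uniformly in the state. At a reset, as long as $\eta_n\le1$,
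$$|Z_{n+1}|\le K(1+|Z_n|+|\zeta_n|).\tag{6.5}$$

**3°. Test functions.** We claim that, for each symmetric $\Theta$, there are symmetric $R_0,R_1$ with
$$R_0J=JR_0,\qquad R_1J-JR_1-D'R_0-R_0D=-\Theta.\tag{6.6}$$
The map $R\mapsto RJ-JR$ is skew-adjoint on the symmetric matrices, so its range is the orthogonal complement of its kernel. The frequencies $1,\dots,s$ are distinct. Hence the kernel consists of the block diagonal matrices having a scalar $\rho_j$ on each plane $(Y^j,\Lambda^j)$ and an arbitrary symmetric block $R_{22}$ on $\ker J$.

For such an $R_0$, the projection of $D'R_0+R_0D$ onto the kernel has the components
$$\rho_j(\tilde H_{jj}+\kappa),\qquad \tilde H_{22}'R_{22}+R_{22}\tilde H_{22}.$$
By (6.1) and Lyapunov's theorem, these can be matched to the components of $\Theta$. This proves the claim, and shows that $R_0>0$ if $\Theta=I$. Also, by (6.1) and (6.6),
$$\operatorname{tr}[R_0\operatorname{diag}(\tilde\Sigma,0)]=\operatorname{tr}(D'R_0+R_0D)=\operatorname{tr}\Theta .$$

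Set $e_n^\Theta=Z_n'(R_0+R_1/\omega_n)Z_n$. At an ordinary step, (6.4) and (6.6) give
$$E[e_{n+1}^\Theta\mid\mathcal B_n]-e_n^\Theta=\Delta_n\Big[\operatorname{tr}\Theta-Z_n'\Theta Z_n+O\big(\eta_n+\omega_n^{-1}+\Delta_n\omega_n^2\big)(1+|Z_n|^2)\Big].\tag{6.7}$$
Note that $\Delta_n\omega_n^2\le Kn^{-\beta}$.

**4°. Moments and convergence.** For large $n$, $e_n\equiv1+e_n^I$ is comparable with $1+|Z_n|^2$. Choose a neighborhood $\mathcal N$ of $(\theta,\bar\lambda)$ on which $\eta_n$ is sufficiently small for all large $n$. For a quadratic program, take the whole space.

While the state is in $\mathcal N$, an ordinary step without its noise term takes $e_n$ to a value $\bar e\le(1-c\Delta_n)e_n+K\Delta_n$. Let $\nu$ be a positive integer, and expand $e_{n+1}^\nu$ in the noise. The linear term has mean zero, and the higher terms have mean at most $K_\nu\Delta_n\bar e^{\,\nu-1}$. Hence
$$E[e_{n+1}^\nu\mid\mathcal B_n]\le(1-c\Delta_n)e_n^\nu+K_\nu\Delta_n .$$
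By (6.5), a reset multiplies the moment by at most $K_\nu$, and the time $t_{n_{k+1}}-t_{n_k}$ between resets tends to infinity. Let $\tau_m$ be the first index $n\ge m$ at which the state is outside $\mathcal N$. For large $m$ it follows that
$$\sup_{n\ge m}E[e_n^\nu I\{\tau_m\ge n\}\mid\mathcal B_m]\le K_\nu e_m^\nu.\tag{6.8}$$

By the Borel–Cantelli lemma, w.p.1 on $\{\tau_m=\infty\}$,
$$|Z_n|=O(n^\epsilon)\quad\text{for every }\epsilon>0.\tag{6.9}$$
By (6.3), the algorithm converges on that event. This proves (b) for quadratic programs.

In general, a start at $(\theta,\bar\lambda)$ gives $e_m\le K$, and an exit at index $n$ requires $|Z_n|\ge cn^\delta$. So (6.8) gives
$$P\{\tau_m<\infty\}\le K_\nu\sum_{n>m}n^{-2\nu\delta},$$
which tends to zero if $2\nu\delta>1$. This completes (b).

**5°. The averages.** On a convergent path, $\tau_m=\infty$ for all large $m$, so we may work on one such event. There are $O(N^{1-\alpha}/\log N)$ resets up to $N$. By (6.8) and Minkowski's inequality,
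$$N^{\alpha-1}\sum_{m\le n_k\le N}(e_{n_k}+e_{n_k+1})\,I\{\tau_m=\infty\}\tag{6.10}$$
has conditional $L^2$ norm $O(1/\log N)$. These norms are square summable along $N=2^i$. Hence (6.10) tends to zero w.p.1 along that sequence and, since the sum is monotone, along all $N$.

Now average $(e_{n+1}^\Theta-e_n^\Theta)/\Delta_n$ over $m\le n\le N$. Summation by parts and (6.9) show that the average tends to zero. The resets are negligible by (6.10). At ordinary steps, the martingale differences have conditional variances $O(n^\alpha)(1+|Z_n|^2)$, so the strong law applies. Thus (6.7) yields
$$\frac1N\sum_{n\le N}Z_n'\Theta Z_n=\operatorname{tr}\Theta+o(1)\Big(1+\frac1N\sum_{n\le N}|Z_n|^2\Big).$$
Take first $\Theta=I$, and then the members of a basis. We get $N^{-1}\sum Z_nZ_n'\to I$.

For the means, let $v$ be any vector. Since $\tilde H_{22}$ is invertible, there are $v_0\in\ker J$ and $v_1$ with $J'v_1-D'v_0=-v$. At ordinary steps, the conditional increment of $(v_0+v_1/\omega_n)'Z_n$ is
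$$\Delta_n[-v'Z_n+o(1)(1+|Z_n|)].$$
The same averaging gives $N^{-1}\sum Z_n\to0$. Since $\Xi V\Xi'=I$, we conclude that $(\bar u_N,V_N)\to(\bar u,V)$.

Finally, at ordinary steps $n^\beta|\lambda_{n+1}-\lambda_n|\le K\Delta_n\omega_n^2|Z_n|\to0$. The resets contribute $O(N^{2\beta+1-\alpha})=o(N)$ to the sum in (2.3). So (2.3) holds. Q.E.D.

## 7. Comparison with the Linear Rule.

Let $A$ be a scalar and $H>0$. For the rule $g_n=\Delta_nBq$, with $B$ positive diagonal, the limit in [1, II, Theorem 9.1] is the stationary solution of
$$dU=-(HU+b+AQ\Lambda)\,dt+\Sigma^{1/2}dw,\qquad d\Lambda=BQ'U\,dt .$$
Let $\bar u_0,V_0$ be the mean and covariance of $U$. Itô's formula for $|U|^2+A\Lambda'B^{-1}\Lambda$, in centered variables, gives the known identity (compare [3, Theorem 3.1])
$$\operatorname{tr}(HV_0)=\tfrac12\operatorname{tr}\Sigma.\tag{7.1}$$
Also $Q'\bar u_0=0$ and $\Pi(H\bar u_0+b)=0$. Hence $\bar u_0$ minimizes $\bar u'H\bar u$ subject to the first equation of (3.2).

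**(a) When the linear rule is optimal.** By Theorem 3.2 and the inequality in Section 5, part 4°, every rule with spacing $\infty$ satisfies, w.p.1 on $\Omega_0$,
$$\liminf_N\frac1N\sum_{n\le N}U_n'HU_n\ge\bar u_0'H\bar u_0+\frac{[\operatorname{tr}(H^{1/2}\Sigma H^{1/2})^{1/2}]^2}{2\operatorname{tr}H}.\tag{7.2}$$
If $\Sigma$ is a multiple of $H$, the last term equals (7.1). The linear rule then has the least possible value of this loss, for any number of constraints.

If $\Sigma$ is a multiple of the identity, the ratio of that term to (7.1) is $(\operatorname{tr}H^{1/2})^2/(r\operatorname{tr}H)$. In the test problem of [1, III, Figure 3.5], the Hessian of the Lagrangian is approximately $\operatorname{diag}(1.80,\,0.50)$, and the ratio is about $0.91$. In the setting of Section 2, with isotropic noise, a rule with spacing $\infty$ can therefore remove at most 9 percent of the variance part of this loss.

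**(b) When it is far from optimal.** Take a quadratic program with $s=r$, $Q=\Sigma=I$ and $H$ diagonal. Every diagonal gain $B$ gives $E|U|^2=\frac12\operatorname{tr}H^{-1}$. By Corollary 3.4, the optimum for spacing $\infty$ is $r^2/(2\operatorname{tr}H)$. The ratio of these values is unbounded, already for $r=2$. By (6.2), the optimum is attained by
$$\lambda_{n+1}=\lambda_n+n^{\gamma-\alpha}B_*\,q(X_n),$$
with a constant matrix $B_*$ that mixes the constraints. This rule does not use $\theta$ or $\bar\lambda$.

**(c) Penalty terms.** Equation (3.3) implies $V\ge\Sigma/2h$. Thus, on $\Omega_0$, no rule with spacing $L$ can bring a finite limiting sample covariance below $\Sigma/2h_L$ in any direction, including the constraint normals. In contrast, for affine constraints, adding $k|q|^2/2$ to $f$ replaces $H$ by $H+kAQQ'$. Then (7.1) gives
$$\operatorname{tr}(Q'V_0Q)\le\operatorname{tr}\Sigma/2kA,$$
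which tends to zero as $k\to\infty$. This is consistent with the preference for augmented methods reported in [1, III].

## 8. Possible Extensions.

The bounds concern averages over $n$ of functions of the iterates. They make no assertion about a sparse sequence of chosen indices, or about estimates formed by smoothing the path. The case $\alpha=1$ is not treated. Rules that feed back $\lambda_n$ or recent iterates at every step, as dual regularization and momentum do, lie outside the class of Section 2.

The lower bounds hold even for rules designed with knowledge of $\theta$ and $\bar\lambda$, and in general the attaining rules use that knowledge. For rules of spacing $\infty$ that read only $q(X_n)$, Section 7(a) gives a case of equality. Formula (6.2) also attains every minimal covariance, with zero mean, at a vertex ($s=r$) of a quadratic program. We have not determined the least covariances in that narrower class for general $s<r$.
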